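# A Short Proof of a Corrected Per-Round Bound for Federated Learning with Layer Pruning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of the FLEAT paper of Dogani et al. bounds the expected optimality gap after one round of federated learning with unequal local steps and pruned uploads. The theorem is false as stated, so it cannot be proved at full strength: two one-dimensional quadratic losses make its right side zero and its left side positive. We give short, self-contained proofs of two repairs. First, under the original assumptions, the inequality holds with its original constants if the step size meets two further explicit conditions. Second, if every local loss is smooth, it holds under the original stability condition once a client-drift term is added and the sum is multiplied by an explicit factor. The drift term cannot be dropped, and the factor is at most 13 times the best possible. For identical local losses, this recovers the original inequality whenever the factor is at most one.**

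***Index Terms*—Federated Learning (FL), Local SGD, Layer Pruning, Error Bounds**

## I. Introduction

Edge devices in federated learning differ in how much they can compute and transmit. FLEAT [1] therefore lets each device choose its number of local steps and withhold some layers of its update. These choices are driven by an error bound, [1, Theorem 1], of the form $\Psi\le B$. Here $\Psi$ is the expected optimality gap after a round, and $B$ combines the current gap, the gradient noise and the pruning error. We call this the *printed bound* and restate it in (5).

**Challenges.** The printed bound fails for three reasons. First, $B$ has no term for differences between local losses, although these can push the model away from an exact minimizer. Second, $B$ multiplies the current gap by $2\theta/\eta$, where $\eta$ is the step size and $\theta\le1$ is a ratio of running times. A slow downlink makes $\theta$ arbitrarily small without changing any iterate. Third, renormalizing a layer over the clients that upload it can lengthen the step by a factor $\kappa$, which $B$ ignores.

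**Our Proposal.** We complete the square in the descent inequality. The new gap is then controlled by one Euclidean norm, and pruning and renormalization become terms in a triangle inequality. The masks may depend arbitrarily on the sampled gradients, and the clients need not be independent.

**Our Contribution.** We do not prove [1, Theorem 1] as stated. We refute it and prove corrected versions from first principles, using no result of [1] or of the local-SGD literature.

**Our findings.**

- *The printed bound for small steps.* Under the assumptions of [1], it holds if $\eta\le\theta$ and $\kappa\eta$ times the uploaded gradient energy is at most the noise-plus-pruning term (Theorem 1). The data may be arbitrarily heterogeneous.
- *A bound for all stable steps.* If each local loss is also $L$-smooth, then $\Psi\le\Lambda(B+H)$, where $H$ is a drift term and $\Lambda$ is of order $\kappa^2\eta/\theta$ (Theorem 2).
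- *The changes are needed.* Theorem 2 fails if $H$, $\Lambda$ or local smoothness is removed (Propositions 1 and 2). The convergence rate in [1, Corollary 1] also needs an extra term (Proposition 3).

## II. Related Work

**Local-update bounds.** The form of $B$ and the stability condition come from Wang and Joshi [2], who build on [3]. Their theorem concerns a common loss and bounds a squared gradient norm over a whole run. Our counterexamples do not affect it. Zhou and Cong [4] analyze local SGD round by round, and FedNova [5] treats normalized aggregation with unequal step counts. The drift estimate in Lemma 2 is the standard computation from this line of work. The centering used there is the control-variate correction of SCAFFOLD [6], applied only in the analysis.

**Client drift.** It is well known that local steps on different losses can move the model away from the optimum [6]. Proposition 1 adapts the pairs of quadratics used for lower bounds in [7], [8].

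**Biased compression and pruning.** Beznosikov et al. [9] show that distributed gradient descent with biased compression can diverge. Ajalloeian and Stich [10] quantify the error floor caused by bias. Corollary 2 and Proposition 3 are instances of these phenomena. Gradient-norm bounds for pruned local models appear in [11], [12], and our $1/\kappa$ is a weighted analogue of the minimum covering index of [11].

**Positioning and key distinctions.** The proof sketch in [1] relies on Appendix D of [2] and on a separate pruning lemma. The appendices of [1] were not available to us, but our counterexamples address the statement itself. We know of no earlier correction. Theorem 1 needs no analysis of the local trajectories. Theorem 2 needs one drift estimate, in which pruning plays no part.

## III. System Model

### A. Entities and Notation

There are $K$ clients with differentiable losses $F_k$ and weights $q_k>0$ that sum to one. In [1], $q_k=|D_k|/|D|$. The global loss $F=\sum_kq_kF_k$ has a finite infimum $F_{\inf}$.

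We fix a round, omit its index, and condition on everything known when local training starts. The broadcast model $w$, the step counts $\tau_k\ge1$ and the timings are therefore deterministic. Put

$$a=\nabla F(w),\qquad \delta=F(w)-F_{\inf}.$$

### B. Local Steps and Pruning

Client $k$ starts at $x_{k,0}=w$ and uses stochastic gradients $g_{k,t}$:

$$x_{k,t+1}=x_{k,t}-\eta g_{k,t},\qquad \bar g_k=\frac1{\tau_k}\sum_{t=0}^{\tau_k-1}g_{k,t}. \tag{1}$$

The coordinates are partitioned into layers. A mask $m_k(l)\in\{0,1\}$ records whether client $k$ uploads layer $l$. The withheld part is $e_k=\bar g_k-m_k\odot\bar g_k$. The kept coverage is $\gamma_k=\|m_k\odot\bar g_k\|^2/\|\bar g_k\|^2$, with $\gamma_k=1$ if $\bar g_k=0$. Since layers are disjoint, $\|e_k\|^2=(1-\gamma_k)\|\bar g_k\|^2$. Define

$$P_k=\mathbb E\|e_k\|^2,\qquad P=\sum_kq_kP_k,\qquad U=\sum_kq_k\,\mathbb E\|m_k\odot\bar g_k\|^2 .$$

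In [1], the pruning error is written $(1-\gamma_k)G_k^2$ with $G_k^2=\mathbb E\|\bar g_k\|^2$. This equals $P_k$ when $\gamma_k$ is deterministic, as in all our examples. For random $\gamma_k$ we read it as $P_k$. Using a deterministic lower bound on $\gamma_k$ instead would only enlarge the upper bounds below.

### C. Aggregation

Let $\bar g=\sum_kq_k\bar g_k$ and $e=\sum_kq_ke_k$. The next model is

$$w^+=w-\eta u,\qquad u=D\sum_kq_k\,m_k\odot\bar g_k=D(\bar g-e), \tag{2}$$

where $D$ multiplies layer $l$ by a scalar $d_l$. With $Q_l=\sum_kq_km_k(l)$, we allow two rules.

- *Renormalized:* $d_l=1/Q_l$ if $Q_l>0$, and $d_l=1$ otherwise. This is [1, Eq. (6)].
- *Zero-filled:* $d_l=1$. This is [1, Eq. (4)] applied to the masked updates.

Let $\kappa$ be a constant such that $1\le d_l\le\kappa$ almost surely for all $l$. The value $\kappa=1/\min_kq_k$ always works. One can take $\kappa=1$ for the zero-filled rule or when nothing is pruned.

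### D. Time Model

Client $k$ needs time $\phi_k>0$ per step, $N_k$ to upload and $C_k'$ to download. The round lasts $T=\max_k(\phi_k\tau_k+N_k+C_k')$. Time enters the bound only through

$$\theta=\frac1T\sum_kq_k\Big(\phi_k\tau_k+\frac{N_k}{\tau_k}\Big)\in(0,1]. \tag{3}$$

## IV. Upper Bound on Learning Error

### A. Assumptions and the Printed Bound

The three assumptions of [1] are as follows.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz, where $L>0$.

**Assumption 2 (Unbiasedness).** Given the client's earlier steps, the noise $n_{k,t}=g_{k,t}-\nabla F_k(x_{k,t})$ has mean zero.

**Assumption 3 (Bounded variance).** $\mathbb E\|n_{k,t}\|^2\le\sigma_k^2$.

Write $h=\eta L$. The stability condition of [1] is

$$h+h^2\tau_k(\tau_k-1)\le1\quad\text{for all }k. \tag{4}$$

It is equivalent to $h\tau_k\le1$, because the left side minus one equals $(h\tau_k-1)(h(\tau_k-1)+1)$.

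With $M_k=\sigma_k^2+P_k$, the claim of [1, Theorem 1] is that Assumptions 1–3 and (4) imply

$$\Psi:=\mathbb E[F(w^+)-F_{\inf}]\ \le\ B:=\frac{2\theta\delta}{\eta}+\sum_kq_k\big(h+h^2(\tau_k-1)\big)M_k. \tag{5}$$

Our second theorem uses a stronger form of Assumption 1, as in [5]. The two forms coincide when all $F_k$ are equal.

**Assumption 1′ (Local smoothness).** Every $\nabla F_k$ is $L$-Lipschitz.

Finally, let $\zeta_k=\|\nabla F_k(w)-a\|$, measured at the broadcast model only, and put

$$H=h^2\sum_kq_k(\tau_k-1)^2\zeta_k^2,\qquad W=H+\sum_kq_k\big(h+h^2(\tau_k-1)\big)\sigma_k^2 .$$

### B. Two Lemmas

The first lemma rewrites the textbook descent inequality (see, e.g., [13]).

**Lemma 1 (Completed square).** *Under Assumption 1, $\|a\|^2\le2L\delta$ and*

$$2L\Psi\le\big(2L\delta-\|a\|^2\big)+\mathbb E\|a-hu\|^2. \tag{6}$$

*Proof.* For any $v$, integrating $\nabla F$ along a segment gives $F(w-\eta v)\le F(w)-\eta\langle a,v\rangle+\frac12L\eta^2\|v\|^2$. Hence

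$$0\le2L\big(F(w-\eta v)-F_{\inf}\big)\le2L\delta-\|a\|^2+\|a-hv\|^2 .$$

Take $v=a/h$ for the first claim. Take $v=u$ and expectations for the second. □

The second lemma concerns the unpruned average. Theorem 1 does not use it.

**Lemma 2 (Local steps).** *Under Assumptions 1′, 2, 3 and condition (4),*

$$\mathbb E\|a-h\bar g\|^2\le(1-h)\|a\|^2+hW .$$

*Proof.* Put $z_k=\nabla F_k(w)-a$ and $b_{k,t}=\nabla F_k(x_{k,t})-z_k$, so that $g_{k,t}=b_{k,t}+n_{k,t}+z_k$. Since $\sum_kq_kz_k=0$, the vector $\bar g$ is the convex combination of the vectors $b_{k,t}+n_{k,t}$ with weights $q_k/\tau_k$.

Fix a client and omit $k$. Expanding the squares and using Assumptions 2 and 3 gives

$$\mathbb E\|a-h(b_t+n_t)\|^2\le(1-h)\|a\|^2+h^2\sigma^2+h\,\mathbb E\big[\|b_t-a\|^2-(1-h)\|b_t\|^2\big]. \tag{7}$$

Let $S=\sum_{t<\tau}\mathbb E\|b_t\|^2$, which is finite by induction on the steps. Since $b_t-a=\nabla F_k(x_t)-\nabla F_k(w)$, Assumption 1′ gives

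$$\mathbb E\|b_t-a\|^2\le h^2\,\mathbb E\Big\|\sum_{j<t}b_j+\Big(tz+\sum_{j<t}n_j\Big)\Big\|^2\le2h^2\big(tS+t^2\zeta^2+t\sigma^2\big).$$

The last step uses Cauchy–Schwarz and the fact that the $n_j$ are centered and mutually orthogonal in mean square. Now sum over $t<\tau$, using $t^2\le t(\tau-1)$ and $\sum_{t<\tau}2t=\tau(\tau-1)$. The coefficient of $S$ is $h^2\tau(\tau-1)$, which is at most $1-h$ by (4). Therefore

$$\frac1\tau\sum_{t<\tau}\mathbb E\big[\|b_t-a\|^2-(1-h)\|b_t\|^2\big]\le h^2(\tau-1)\sigma^2+h^2(\tau-1)^2\zeta^2 .$$

Average (7) with the weights $q_k/\tau_k$ and apply Jensen's inequality. □

### C. Corrected Error Bounds

**Theorem 1 (The printed bound for small steps).** *Under Assumption 1, for either aggregation rule,*

$$\Psi\le2\delta+h\kappa\eta U .$$

*Hence (5) holds whenever*

$$\eta\le\theta\qquad\text{and}\qquad\kappa\eta U\le\sum_kq_kM_k. \tag{8}$$

*The second condition holds, in particular, if $1-\gamma_k\ge\kappa\eta$ almost surely for every $k$.*

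*Proof.* By Cauchy–Schwarz, $\|u(l)\|^2\le d_l^2Q_l\sum_kq_km_k(l)\|\bar g_k(l)\|^2$. Since $d_l^2Q_l\le\kappa$, summing over layers gives $\mathbb E\|u\|^2\le\kappa U$. Insert $\|a-hu\|^2\le2\|a\|^2+2h^2\|u\|^2$ into Lemma 1:

$$2L\Psi\le2L\delta+\|a\|^2+2h^2\kappa U\le4L\delta+2h^2\kappa U .$$

This is the first claim. Under (8) it gives $\Psi\le2\theta\delta/\eta+h\sum_kq_kM_k\le B$. Finally, if $1-\gamma_k\ge\kappa\eta$ for all $k$, then $\kappa\eta U\le P$. □

Condition (8) is restrictive when there is little noise and little pruning. The next theorem covers that case too.

**Theorem 2 (Per-round bound for all stable steps).** *Under Assumptions 1′, 2, 3 and condition (4), for either aggregation rule,*

$$\Psi\le\Lambda\,(B+H),\qquad\text{where}\quad\Lambda=\frac\eta2\Big(\frac{(2\kappa-1)^2}{\theta}+\kappa^2\Big). \tag{9}$$

*Proof.* Let $c=(2L\delta-\|a\|^2)^{1/2}$. By (6), $\sqrt{2L\Psi}$ is at most the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ of the random vector $(c,\,a-hu)$. By (2),

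$$(c,\ a-hu)=\big(c,\ D(a-h\bar g)\big)-\big(0,\ (D-I)a\big)+\big(0,\ hDe\big).$$

The first term has norm at most $\kappa\sqrt{2L\delta+hW}$ by Lemma 2. The second has norm at most $(\kappa-1)\sqrt{2L\delta}$ by Lemma 1. The third has norm at most $\kappa h\sqrt P$ by Jensen's inequality. Add these bounds and divide by $\sqrt h$:

$$\sqrt{\frac{2\Psi}{\eta}}\le\frac{2\kappa-1}{\sqrt\theta}\sqrt{\frac{2\theta\delta}{\eta}+\theta W}+\kappa\sqrt{hP}.$$

Cauchy–Schwarz gives $\Psi\le\Lambda(2\theta\delta/\eta+\theta W+hP)$. Since $\theta\le1$, the expression in parentheses is at most $B+H$. □

**Corollary 1 (Recovering the printed bound).** *Under the hypotheses of Theorem 2, inequality (5) holds in each of these cases:*

1. *$\Lambda\le1$, and either all $F_k$ are equal or all $\tau_k$ equal one.*
2. *$\Lambda\le1/2$, and $h(\tau_k-1)^2\zeta_k^2\le M_k$ for every $k$.*

*Proof.* In the first case $H=0$. In the second, $H\le h\sum_kq_kM_k\le B$. □

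For $\kappa=1$, the condition $\Lambda\le1$ reads $\eta\le2\theta/(1+\theta)$. Proposition 2 shows that (5) can fail as soon as $\eta>2\theta$, even with one client.

### D. Convergence Behavior

Wherever we have proved (5), the coefficient $2\theta/\eta$ exceeds one. The inequality thus limits the growth of the gap without showing that it decreases. A rate follows from the two lemmas directly.

**Corollary 2 (Nonconvex rate with a pruning floor).** *Suppose that the hypotheses of Theorem 2 hold with $\kappa=1$ in rounds $0,\dots,R-1$, with fixed $\eta$ and deterministic $w_0$. Let $W_r,P_r$ be the values of $W,P$ in round $r$. Then*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(w_r)\|^2\le\frac{4(F(w_0)-F_{\inf})}{\eta R}+\frac1R\sum_{r<R}\mathbb E[3W_r+6P_r].$$

*Proof.* Here $u=\bar g-e$ and $h\le1$. By Young's inequality and Lemma 2,

$$\begin{aligned}\mathbb E\|a-hu\|^2&\le(1+h/2)\,\mathbb E\|a-h\bar g\|^2+(1+2/h)h^2P\\&\le(1-h/2)\|a\|^2+\tfrac32hW+3hP .\end{aligned}$$

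Then (6) gives $\|a\|^2\le4(\delta-\Psi)/\eta+3W+6P$. We may assume that the right side of the claim is finite, in which case every expected gap is finite by induction. Take total expectations and telescope. □

If the step counts are at most $\tau^{\max}$ and the $\zeta_k$ are uniformly bounded, the choice $\eta=\min\{1/(L\tau^{\max}),R^{-1/2}\}$ makes this bound $O(R^{-1/2})$ plus six times the mean pruning error.

## V. Evaluation of the Bounds

Like the statements they refute, the examples take the step counts and pruning ratios as given. They use exact gradients, so $\sigma_k=0$, and each coordinate is one layer. To respect the protected layers of [1, Algorithm 1], add a first and a last layer on which the losses do not depend.

### A. Heterogeneous Data

**Proposition 1 (The printed bound is false).** *Let $\eta,L>0$ with $\eta L\le1/2$, and let the timings be arbitrary. There is an unpruned instance with two strongly convex quadratic losses that satisfies Assumptions 1′, 2, 3 and (4), and has $B=0<\Psi$.*

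*Proof.* Take two clients of equal weight, each making two steps, so that (4) holds. Let

$$F_\pm(x)=\tfrac12(\lambda\pm A)x^2\pm x,\qquad\lambda=2L/3,\quad A=L/3 .$$

Then $F(x)=\lambda x^2/2$. Start at $w=0$. Since $\delta=0$ and $M_\pm=0$, we have $B=0$.

The first local gradients are $\pm1$, which lead to the points $\mp\eta$. The second local gradients are $\pm(1-\eta\lambda)-\eta A$. The average of all four is $u=-\eta A/2$. Thus

$$w^+=\eta^2A/2,\qquad\Psi=\lambda\eta^4A^2/8>0.\qquad\square$$

No multiple of $B$ bounds $\Psi$ here, so $H$ cannot be dropped from (9).

The failure survives small noise. Adding independent centered noise of variance $\sigma^2$ leaves $\mathbb Ew^+$ unchanged and so cannot decrease $\Psi$, while $B$ becomes only $(h+h^2)\sigma^2$.

The example also shows that Assumption 1 cannot replace Assumption 1′ in Theorem 2. Letting $A\to\infty$ leaves $F$, $B$, $H$ and $\Lambda$ unchanged, while $\Psi\to\infty$.

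### B. Timing and Renormalization

**Proposition 2 (The factor is optimal up to a constant).** *Fix $\eta>0$, $\theta\in(0,1)$ and $\kappa\ge1$. Suppose that $\Psi\le\Lambda'(B+H)$ holds for every $L$ and every instance of Theorem 2 with these three parameters. Then*

$$\Lambda'\ge\frac{\eta}{2\theta}\max\{1,(\kappa-1)^2\}\ge\frac{\Lambda}{13}.$$

*Moreover, if $\eta>2\theta$, then (5) fails for an instance with one client and no pruning.*

*Proof.* Use one local step, so $H=0$. Choose timings with $\phi_k+N_k=\theta$ and $C_k'=1-\theta$, which realize the given $\theta$ in (3). Start at $w=1$.

First take one client with $F(x)=Lx^2/2$ and no pruning. Then $\Psi=(1-h)^2\delta$ and $B=2\theta\delta/\eta$. Letting $L\to0$ gives $\Lambda'\ge\eta/(2\theta)$ and proves the last assertion.

For $\kappa>1$, take $L=1/\eta$, the renormalized rule, weights $1/\kappa$ and $1-1/\kappa$, and

$$F_1(x)=\tfrac L2(x-1+\kappa)^2,\qquad F_2(x)=\tfrac L2(x-1)^2 .$$

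Then $F(x)-F_{\inf}=Lx^2/2$. Client 1 uploads the layer. Client 2 withholds it, and since its gradient is zero, $P=0$ and again $B=2\theta\delta/\eta$. The server uses $u=F_1'(1)=L\kappa$, so $w^+=1-\kappa$ and $\Psi=(\kappa-1)^2\delta$. Hence $\Lambda'\ge(\kappa-1)^2\eta/(2\theta)$.

Finally, let $\mu=\max\{1,\kappa-1\}$. Then $2\kappa-1\le3\mu$ and $\kappa\le2\mu$, so $\Lambda\le13\mu^2\eta/(2\theta)$. □

### C. Persistent Pruning

**Proposition 3 (Pruning can stop all progress).** *There is an instance satisfying Assumptions 1′, 2 and 3, with importance-based pruning, in which $M_k=1$ and $\|\nabla F(w_r)\|^2=1$ in every round. This holds for both aggregation rules and every $\eta$ satisfying (4).*

*Proof.* Take two clients of equal weight, each making one step, with

$$F_\pm(x,y)=\tfrac12(x\pm2)^2+\tfrac12(y-1)^2 .$$

Each client withholds whichever of $x$ and $y$ has the smaller squared gradient. At the origin the gradients are $(\pm2,-1)$. Both clients withhold $y$, so $P_\pm=1$, and their uploads in $x$ cancel. The model stays at the origin, where $\nabla F=(0,-1)$. □

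Thus the $O(R^{-1/2})$ rate in [1, Corollary 1] fails as stated, and the pruning term in our Corollary 2 cannot be removed.

## VI. Conclusion

The per-round bound of [1] does not follow from its stated hypotheses. Under the extra step-size conditions (8), it follows in a few lines from the descent inequality. With smooth local losses, one drift estimate and one triangle inequality give a corrected bound for every stable step size, with a multiplier that is optimal up to a constant. These results concern the analysis in [1] and do not bear on its experimental measurements.
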